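# A Short Proof of the Gradient Bound for Lower- and Upper-Bound Arithmetic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

When a logical constraint is too hard to compile exactly, it can be compiled partially into two arithmetic circuits (ACs), one for some of its models and one for some of its non-models. For independent boolean variables, Dierckx, Dubray and Nijssen showed that the values and gradients of these circuits enclose the true gradient of the weighted model count. We give a self-contained proof of their theorem, at full strength, that consists of one observation and one line per inequality. As functions of a single weight, the lower, exact and upper counts are three ordered straight lines, and the theorem compares their endpoints. The argument adapts a comparison used earlier for Banzhaf values. It also shows that the enclosure is the best one obtainable from the two represented sets alone.

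## 1 Introduction

Many neuro-symbolic (NeSy) systems train a neural network through the probability that a logical formula holds [Manhaeve *et al.*, 2018; Xu *et al.*, 2018]. This probability is a *weighted model count* (WMC), and its gradient is usually obtained by differentiating an *arithmetic circuit* (AC) compiled from the formula. For hard formulas, compilation must be stopped early, and the gradient of the partial circuit can have the wrong sign.

The `LUBAC` framework of Dierckx *et al.* [2025] therefore compiles both a lower-bound and an upper-bound AC. Its main theorem, for independent boolean variables, places each true partial derivative between two expressions that combine the current weight, the derivatives of the two circuits, and the gap between their values.

Our contribution is a short proof of this theorem, based on the following ideas: (I) When only one weight varies, the lower, exact and upper counts are affine functions $L\le P\le U$ on $[0,1]$; (II) The slope of $P$ therefore lies between $L(1)-U(0)$ and $U(1)-L(0)$; (III) These two numbers are exactly the two expressions in the theorem. Ideas (I) and (II) have precedents, credited in Section 2, and the simplification comes from (III). The proof uses no auxiliary lemma, induction, case distinction or division, and it covers weights equal to 0 or 1. We then recover the error bound that Dierckx *et al.* derive from their theorem, and show that both ends of the interval are attained by formulas consistent with the two circuits.

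## 2 Problem Setting & Related Work

We use the setting of Dierckx *et al.* [2025].

**Queries.** Let $F$ be a formula in conjunctive normal form (CNF) over a finite set $\mathcal X$ of boolean variables. Each variable $x$ has a weight $w_x\in[0,1]$, and its negation has weight $w_{\neg x}=1-w_x$. The parameters are $\mathcal W=\{w_x\mid x\in\mathcal X\}$.

**Model Counting.** An interpretation $I$ contains exactly one literal of each variable. The weight of a set $S$ of interpretations is the polynomial

$$\mu(S)=\sum_{I\in S}\ \prod_{l\in I}w_l .$$

The set of all interpretations has weight $\prod_x(w_x+w_{\neg x})=1$. If $M$ is the set of models of $F$, the exact count is $P^*=\mathrm{WMC}(F)=\mu(M)$.

**Example 1.** *We borrow the running example of Dierckx et al.: $F=(\neg x_1\vee x_3)\wedge(x_2\vee x_3)$, with $w_{x_1}=0.99$, $w_{x_2}=0.5$ and $w_{x_3}=0.65$. Here $P^*=0.65175$.*

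**Related Work.** Theorem 1 and the inequality in Corollary 1 are due to Dierckx *et al.* [2025]. It is classical in reliability theory that a probability of this kind is affine in each parameter, with slope equal to the difference of its values at 1 and 0 [Birnbaum, 1969]. Maene *et al.* [2024, Theorem 3.1] use this identity for WMC gradients.

The closest argument that we know is that of Abramovich *et al.* [2023, Proposition 12]. For a positive DNF formula, they bound the Banzhaf value $\#\varphi[x:=1]-\#\varphi[x:=0]$ by pairing a lower bound on one unweighted count with an upper bound on the other. Idea (II) is the weighted form of this comparison. None of these results is assumed below.

Dierckx *et al.* give their own proof in an appendix separate from the proceedings paper. We have not been able to consult that appendix or the body of the thesis of Dierckx [2026]. We therefore cannot certify that our proof is strictly simpler than theirs, or exclude an overlap with it.

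## 3 Partial Circuits

This section recalls what the two circuits represent, and then how a search produces them. Theorem 1 uses only the first part.

### 3.1 From Sets of Interpretations to Bounds

In `LUBAC`, the lower-bound AC computes the weight of a set $A$ of models. The upper-bound AC computes one minus the weight of a set $N$ of non-models. Writing $B$ for the complement of $N$, we have

$$P^{lb}=\mu(A),\qquad P^*=\mu(M),\qquad P^{ub}=\mu(B),\qquad A\subseteq M\subseteq B. \tag{1}$$

The weights may guide the search that selects $A$ and $B$. Once compiled, however, the circuits are fixed, so these sets do not change under differentiation.

### 3.2 From Interrupted Search to Circuits

The trace of a search can be read as a circuit [Huang and Darwiche, 2007], and an interrupted search yields two bounds [Dubray *et al.*, 2024; Dierckx *et al.*, 2025]. Each sub-formula $G$ in the trace receives a pair $(L_G,U_G)$ as follows.

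- **Leaf.** The pair is $(1,1)$ if $G=\top$, $(0,0)$ if $G=\bot$, and $(0,1)$ if $G$ is unexplored.
- **Decomposition.** If $G$ is a conjunction of components on disjoint sets of variables, their pairs are multiplied coordinatewise.
- **Decision on $x$.** For $l\in\{x,\neg x\}$, propagation forces a set $R_l$ of literals on distinct other variables of $G$, and leaves a residual formula $G_l$ on the remaining ones. A conflict gives $G_l=\bot$, and an unexplored branch has $R_l=\emptyset$. With $\pi_l=\prod_{r\in R_l}w_r$,

$$L_G=\sum_l w_l\pi_lL_{G_l},\qquad U_G=\sum_l w_l\pi_lU_{G_l}.$$

Dierckx *et al.* build the upper circuit through its complement. This gives the same polynomial, since

$$1-U_G=\sum_l\big(w_l(1-\pi_l)+w_l\pi_l(1-U_{G_l})\big).$$

**Proposition 1.** *For every such trace of $F$, the polynomials $P^{lb}=L_F$ and $P^{ub}=U_F$ have the form (1).*

(Proof in Appendix A.)

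## 4 Bounding the Gradient with Two Circuits

This section proves the theorem and then examines the interval that it provides.

### 4.1 Gradients as Slopes

**Example 2.** *In Example 1, branch on $x_1$ and then on $x_2$, leaving the branch $\neg x_1,\neg x_2$ unexplored. As functions of $t=w_{x_1}$, the lower, exact and upper counts are*

$$L(t)=0.5+0.15\,t,\qquad P(t)=0.825-0.175\,t,\qquad U(t)=1-0.35\,t .$$

*Any line between $L$ and $U$ starts in $[0.5,1]$ at $t=0$ and reaches $0.65$ at $t=1$. Its slope is thus in $[-0.35,\,0.15]$, which is the interval obtained by Dierckx et al.*

The general case is no harder.

**Theorem 1** (Dierckx *et al.*, 2025). *Let $F$ be a boolean CNF formula with weights $w_x\in[0,1]$ and $w_{\neg x}=1-w_x$. Let $P^{lb}$, $P^*$ and $P^{ub}$ be its lower-bound, exact and upper-bound counts, as in (1). For every $w\in\mathcal W$,*

$$(1-w)\frac{\partial P^{lb}}{\partial w}+w\frac{\partial P^{ub}}{\partial w}-\big(P^{ub}-P^{lb}\big)\ \le\ \frac{\partial P^*}{\partial w}\ \le\ w\frac{\partial P^{lb}}{\partial w}+(1-w)\frac{\partial P^{ub}}{\partial w}+\big(P^{ub}-P^{lb}\big). \tag{2}$$

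*Proof.* Let $L(t)$, $P(t)$, $U(t)$ be the three counts when the parameter $w$ is set to $t$ and the others are unchanged. Every interpretation has weight $ct$ or $c(1-t)$ for some constant $c\ge0$. So $L,P,U$ are affine, and $A\subseteq M\subseteq B$ gives $L\le P\le U$ on $[0,1]$. Their slopes $L',P',U'$ are the derivatives in (2), and

$$
\begin{aligned}
P'=P(1)-P(0)\ &\ge\ L(1)-U(0)=\big[L(w)+(1-w)L'\big]-\big[U(w)-wU'\big],\\
P'=P(1)-P(0)\ &\le\ U(1)-L(0)=\big[U(w)+(1-w)U'\big]-\big[L(w)-wL'\big].
\end{aligned}
$$

These are the two inequalities of (2). ∎

### 4.2 Width and Tightness of the Interval

Keep the notation $L,P,U$ of the proof. The interval in (2) is

$$\big[\,L(1)-U(0),\ \ U(1)-L(0)\,\big]. \tag{3}$$

In particular, it does not depend on the current value of $w$, although $w$ appears throughout (2). Its midpoint and radius give the corollary of Dierckx *et al.*, whose error bound turns out to be the gap between the two circuits when this one weight is set to $1/2$.

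**Corollary 1.** *Under the assumptions of Theorem 1,*

$$\left|P'-\frac{L'+U'}{2}\right|\ \le\ U(\tfrac12)-L(\tfrac12)\ =\ \Big|\big(\tfrac12-w\big)(U'-L')+U(w)-L(w)\Big| .$$

(Proof in Appendix B.)

**Example 3.** *In Example 2, the mean of the two slopes is $-0.1$, so its error is $0.075$. The bound is $U(\frac12)-L(\frac12)=0.25$. The gap at the current weight $0.99$ is only $0.005$, so that gap alone does not bound the error.*

Narrowing the interval requires information about $F$ beyond the sets $A$ and $B$.

**Proposition 2.** *Fix sets of interpretations $A\subseteq B$ and a variable $x$. There are CNF formulas $F^-$ and $F^+$, each with its set of models between $A$ and $B$, that attain respectively the lower and the upper bound in (2) for $w=w_x$, at every choice of weights.*

(Proof in Appendix C.)

## 5 Conclusions

The `LUBAC` gradient bound says that a line lying between two other lines on $[0,1]$ has its slope constrained by their endpoints. This reading proves the theorem directly from the definition of the counts. It also identifies the radius of the interval as the gap at weight $1/2$, and shows that the interval is optimal when only the two represented sets are known.

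## A Proof of Proposition 1

Unfold any sharing due to caching, which does not change the polynomials. Read each decomposition as a conjunction, and each decision as

$$\bigvee_{l\in\{x,\neg x\}}\Big(l\wedge\bigwedge_{r\in R_l}r\wedge G_l\Big).$$

The resulting formula is equivalent to $F$. Let $F^{lb}$ be obtained from it by replacing every unexplored leaf by $\bot$, and $F^{ub}$ by replacing every unexplored leaf by $\top$. Since $\wedge$ and $\vee$ are monotone, the model sets $A$ of $F^{lb}$ and $B$ of $F^{ub}$ over $\mathcal X$ satisfy $A\subseteq M\subseteq B$.

In both formulas, each disjunction joins mutually exclusive events, so their probabilities add. Each conjunction joins events on disjoint sets of independent variables, so their probabilities multiply. These are the rules of Section 3.2, with the same values at the leaves. Hence $L_F=\mu(A)$ and $U_F=\mu(B)$ for all weights in $[0,1]$, and therefore as polynomials. ∎

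## B Proof of Corollary 1

Let $D=U-L$, which is affine and nonnegative on $[0,1]$. The interval (3) contains $P'$. Its midpoint is

$$\tfrac12\big(L(1)-L(0)+U(1)-U(0)\big)=\tfrac12(L'+U'),$$

and its radius is

$$\tfrac12\big(D(0)+D(1)\big)=D(\tfrac12)=D(w)+\big(\tfrac12-w\big)D'.$$

This number is nonnegative, so it equals its absolute value. ∎

## C Proof of Proposition 2

Every set of interpretations is the model set of a CNF formula: take one clause to exclude each interpretation outside the set. Choose $F^+$ and $F^-$ with model sets

$$M^+=A\cup\{I\in B\mid x\in I\},\qquad M^-=A\cup\{I\in B\mid \neg x\in I\}.$$

Both sets lie between $A$ and $B$. At $t=1$, only interpretations containing $x$ contribute to a count. At $t=0$, only those containing $\neg x$ do. Thus $F^+$ has $P(1)=U(1)$ and $P(0)=L(0)$, while $F^-$ has $P(1)=L(1)$ and $P(0)=U(0)$. Their slopes are the upper and lower ends of (3). ∎
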